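# An Almost Exact Min-Max Theorem for Euler Tours in Graphs of Large Degree and Its Implications

Claude

*Autonomous unpublished manuscript*

**Abstract**

S. Fujishige and S. Tanigawa (2013) introduced transversal submodular functions and asked when their minimization has a good characterization. An early special case is the theorem of B. Jackson (1991) on three pairwise compatible Euler tours in a 4-regular graph. Jackson conjectured a similar characterization for every even degree.

We attach a transversal submodular function and a density $\Gamma$ to an arbitrary Eulerian graph. Suppose that the minimum degree is $\delta\ge6$, the maximum degree is $\Delta$, and $\Gamma$ is finite. We show that the least number of Euler tours covering all transitions lies between $\max\{\Delta-1,\Gamma\}$ and $\max\{q_0,\Delta-1,\lceil\Gamma+4/(\delta-4)\rceil\}$, where $q_0$ is an absolute constant. For sufficiently large minimum degree $d$ we prove Jackson's characterization of the graphs with $d-1$ pairwise compatible Euler tours, except when the density lies in $(d-1-4/(d-4),\,d-1]$. Both results come from min-max bounds for $q\ge q_0$ circuit partitions, which coincide whenever the smallest minimizer empties no vertex. We do not settle the remaining interval. We show that the full conjecture would bound the strong chromatic number of graphs of maximum degree $k$ by $2k+3$.

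*Mathematics Subject Classification*: 90C27, 05C45, 05C70.
Key words: transversal submodular functions, multimatroids, compatible Euler tours, min-max relation

## 1 Introduction

S. Fujishige and S. Tanigawa [6] introduced transversal submodular (t-submodular) functions, which include the $k$-submodular functions of A. Huber and V. Kolmogorov [9]. They obtained a min-max relation and left open when a good characterization exists. As they recall, $k$-submodular functions had appeared earlier as rank functions of the multimatroids of A. Bouchet [2]. For these functions Bouchet proved a covering theorem that does give a good characterization. It unifies the matroid covering theorem of J. Edmonds [4] with a theorem of B. Jackson [10] on Euler tours.

Two Euler tours are *compatible* if they share no transition. A graph of minimum degree $d$ has at most $d-1$ pairwise compatible Euler tours, and if it has that many, then

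$$(d-1)\,(\omega(T)-1)\le(d-2)\,|T|. \tag{1}$$

Here $T$ is any set of disjoint transitions at vertices of degree $d$ that does not exhaust the edges at any vertex, and $\omega(T)$ is the number of components after splitting off $T$. Jackson proved the converse for $d=4$ and conjectured it for every even $d$ (see [10, 11]). We call this *Jackson's conjecture*.

Multimatroids describe vertices of degree four. At a larger vertex the possible splittings form a semilattice of matchings, and the rank function is t-submodular instead. Little has been published on this case. Jackson and N. C. Wormald [12] obtained $d/2$ compatible tours (see also [5]). K. Heinrich and H. Verrall [8] treated complete graphs. D. Bryant, B. Maenhaut and B. R. Smith [3] showed that excluding single separating transitions does not suffice. The recent min-max theorem in [13] again concerns degree four.

We prove almost exact min-max bounds for the number of circuits in $q$ circuit partitions that cover all transitions, for every $q$ above an absolute constant and degrees at most $q+1$ (Theorem 2.3). For large minimum degree they determine, within one, how many Euler tours are needed to cover all transitions (Theorem 5.2). For large $d$ they also prove Jackson's conjecture outside an interval of densities of length $4/(d-4)$ (Theorem 5.3).

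Section 2 defines the function and states the main theorem. Section 3 solves the problem at a single vertex, and Section 4 passes from one vertex to the whole graph. The implications are in Section 5.

## 2 A Min-Max Theorem for Transitions

Graphs may have loops and parallel edges. Let $H(v)$ be the set of half-edges at $v$. A *transition* at $v$ is a two-element subset of $H(v)$. A *transition system* consists of a perfect matching of each $H(v)$. It partitions the edges into closed trails, called *circuits*, and it is an *Euler tour* if there is only one circuit.

Let $G$ be an Eulerian graph and $X$ a set of its vertices. Denote by $\mathcal T$ the family of sets of pairwise disjoint transitions at vertices of $X$. For $T\in\mathcal T$, form $G^T$ by moving the two half-edges of each $t\in T$ to a new vertex. An old vertex is kept even if it becomes isolated, in which case $T$ *empties* it. We call $T$ *proper* if it empties no vertex.

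Let $\omega(T)$ be the number of components of $G^T$. For a positive integer $q$ define

$$r(T)=|T|-\omega(T)+1,\qquad f(T)=q\,r(T)-|T|. \tag{2}$$

Let $J(T)$ be the graph whose nodes are the components of $G^T$, with one edge for each $t\in T$ joining the components of its old and new vertices. Then $r(T)$ is the cycle rank of $J(T)$.

For $v\in X$ let $U_v$ be the set of nonempty matchings of $H(v)$. Then $\mathcal T$ is the set of subtransversals of $\{U_v\}$. Let $T\sqcup T'$ consist of the members of $T\cup T'$ that meet no other member. Since $\sqcup$ and $\cap$ act vertex by vertex, the next lemma says that $f$ is t-submodular in the sense of [6].

**Lemma 2.1.** *If $q\ge4$, then $f(T)+f(T')\ge f(T\sqcup T')+f(T\cap T')$ for all $T,T'\in\mathcal T$.*

(Proof) Put $S=T\sqcup T'$ and $C=(T\cup T')\setminus S$. It suffices to show

$$\omega(T)+\omega(T')\le\omega(S)+\omega(T\cap T')+\tfrac34|C|.$$

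On the subsets of a fixed member of $\mathcal T$, the function $\omega$ counts components after deleting edges of a fixed graph, so it is supermodular. Applying this inside $S\cup T$, $S\cup T'$ and $S$ reduces the claim to the case $S=\emptyset$, in the even graph $G^S$.

Let $Z(T)$ be the space of $\mathbb F_2$-valued functions on the vertices and edges that are constant on each component of $G^T$. For a half-edge $h$ of an edge $e$ at $v$, put $\partial z(h)=z(e)+z(v)$. The space $\partial Z(T)$ has dimension $\omega(T)-\omega(\emptyset)$, and it lies in the span of the characteristic vectors of the members of $T$.

The spaces $\partial Z(T)$ and $\partial Z(T')$ are orthogonal. Indeed, every edge has two halves, every degree is even, and $\partial z$ has even sum at every vertex. The intersection graph of $T\cup T'$ consists of nontrivial paths and even cycles. Hence the pairing between the two spans has rank at least $|C|/4$, and the two dimensions add up to at most $3|C|/4$. □

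For $q\ge4$ it follows that $f$ has a unique smallest minimizer, which we denote by $T^*$. Let $\kappa_q(G,X)$ be the least total number of circuits in $q$ transition systems that together contain every transition at $X$. Thus $\kappa_q(G,X)=q$ means that $q$ Euler tours cover these transitions.

**Lemma 2.2.** *For every proper $T$ we have $\kappa_q(G,X)\ge q-f(T)$.*

(Proof) A transition system $N_i$ has at least $\omega(T\cap N_i)\ge\omega(T)-|T\setminus N_i|$ circuits. For a covering family, $\sum_i|T\setminus N_i|\le(q-1)|T|$. Summing over $i$ gives $q\,\omega(T)-(q-1)|T|=q-f(T)$. □

Our main result is the following.

**Theorem 2.3.** *There is a constant $q_0$ such that, if $q\ge q_0$ and every vertex of $X$ has degree at most $q+1$, then*

$$q-\min\{f(T)\mid T\text{ proper}\}\ \le\ \kappa_q(G,X)\ \le\ q-\min\{f(T)\mid T\in\mathcal T\}. \tag{3}$$

*In particular, both inequalities are equalities if $T^*$ is proper.*

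By [6, Theorem 2.4] the right-hand side equals $q+\min\{\|z\|_{1,\infty}\mid z\in\mathrm P(f)\}$, in the notation of that paper. When $T^*$ is proper, (3) is a good characterization: the optimality of a covering family is checked by counting circuits and components.

## 3 Extending partial 1-factorizations

Let $M_i$ be a perfect matching and $P_i$ a matching of a set $H$ of *points*. We call the index $i$ a *colour*. The components of $M_i\cup P_i$ are paths and cycles, where a common edge counts as a cycle. A pair of points is *linked in colour $i$* if it is the pair of ends of one of these paths.

**Theorem 3.1.** *Let $d=|H|$ be even and sufficiently large, and let $M_1,\dots,M_{d-1}$ be perfect matchings of $H$. Let $P_1,\dots,P_{d-1}$ be disjoint matchings, each perfect or of size at most $0.4d$, whose union has maximum degree at most $30$. Suppose that every pair outside this union is linked in at most $0.9d$ colours. Then the complete graph on $H$ has a 1-factorization $N_1,\dots,N_{d-1}$ such that, for every $i$, we have $P_i\subseteq N_i$ and $N_i\setminus P_i$ lies on one cycle of $M_i\cup N_i$.*

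We start from an algebraic factorization and repair it along 4-cycles. This method comes from the completion of sparse Latin squares (see [1]). We then merge the remaining cycles by Bouchet's theorem.

### 3.1 The initial colouring

**Lemma 3.2.** *Let $M$ be a perfect matching on $2m$ points and $F$ a graph on them of maximum degree at most $k$, where $m\ge2k\ge2$. Then some perfect matching $N$ disjoint from $F$ forms a Hamilton cycle with $M$.*

(Proof) Among the $N$ that form a Hamilton cycle with $M$, choose one with fewest edges in $F$. Suppose that $ab\in N\cap F$. Each of the other $m-1$ edges of $N$ can be labelled $xy$ so that replacing $ab,xy$ by $ax,by$ preserves the Hamilton cycle. At most $2k-2$ of these replacements use an edge of $F$, a contradiction. □

There are $O(\sqrt d)$ colours with $|P_i|>\sqrt d$. Complete them one at a time by applying Lemma 3.2 to their linked pairs, avoiding the pairs already coloured.

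Let $I$ be the set of remaining colours and $K$ the graph of uncoloured pairs. For $i\in I$ let $H_i$ be the set of points not covered by $P_i$, and rename the matching of linked pairs $M_i$. We must decompose $K$ into perfect matchings $N_i$ of the sets $H_i$ so that each $M_i\cup N_i$ is a Hamilton cycle. Note that

$$\deg_K(z)=|\{i\in I\mid z\in H_i\}|=d-O(\sqrt d),\qquad |H_i|=d-O(\sqrt d).$$

Call a pair *heavy* if it lies in at least $\sqrt d$ of the $M_i$. Each point is in at most $\sqrt d$ heavy pairs.

Choose an even $n$ with $d\le4n<d+8$, and put $A=\mathbb Z_n\times\mathbb Z_2^2$. The second coordinate $[a]$ of $a\in A$ is its *part*, and the *type* of a pair $ab$ is $[a]+[b]$. For $s\ne0$ and $c\in\mathbb Z_n$, take the perfect matching formed by the pairs $\{(x,p),(y,p+s)\}$ with

$$x+y=c\ \text{ if }p\in\{0,s\},\qquad x+y=-c\ \text{ otherwise}.$$

These $3n$ matchings are called *rich*. Decompose the pairs of type $0$ into $n-1$ *poor* perfect matchings.

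A *quad* consists of four points, one in each part, whose first coordinates sum to zero. Opposite edges of a quad belong to the same rich matching. Two adjacent edges of different nonzero types lie in a unique quad.

Assign distinct matchings $B_i$ to the colours $i\in I$, using all the rich ones. A colour inherits the type of $B_i$, and is rich or poor accordingly. A random assignment has, by Hoeffding's inequality, the following property, and we fix such an assignment.

**(H)** Every edge of $K$ lies outside $M_i$ for at least $n/20$ colours $i$ of each nonzero type.

Add dummy points to $H$ and identify the result with $A$ by a random bijection. Delete from $B_i$ the *forbidden* edges, namely those that are heavy, not in $K$, or not inside $H_i$. From each cycle that the remaining edges form with $M_i$, delete one random edge of $B_i$. The surviving edges are *clean*, and they remain clean until they are recoloured.

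Put $\rho=\lceil\log^2d\rceil$ and $\ell=4\rho$. A point $z\in H_i$ is *$i$-good* if the two walks of length $\ell$ from $z$ in $M_i\cup B_i$ use only clean edges of $B_i$. The two walks then form a path, denoted by $Q_i(z)$. Consider the following properties.

**(A$_\lambda$)** Every point of $H$ is good for all but $\lambda$ colours, and for every colour all but $\lambda$ points are good.

**(B)** For distinct $a,b\in H$, there are at most $d^{0.8}$ colours $i$ such that $a$ is $i$-good, $b\in Q_i(a)$, and $ab\notin M_i$.

**Lemma 3.3.** *The random choices can be made so that* (B) *holds and* (A$_\lambda$) *holds with $\lambda=d^{0.8}$.*

(Proof) Put $m=\lfloor d^{1/4}\rfloor$ and fix a point $b$. Say that $(z,i)$ *fails* if $z\notin H_i$, or if the two walks of length $m$ from $z$ meet a forbidden edge, close up, or reach $b$ other than as the $M_i$-partner of $z$.

Suppose that $O(m)$ values of the bijection, including that of $b$, have been revealed. Follow the walks, revealing further values as needed. Each new value is uniform among the unrevealed ones, and each point of $H_i$ has $O(\sqrt d)$ forbidden partners. So a step meets a forbidden edge or something already revealed with probability $O(d^{-1/2})$.

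The only possible exceptions are the first $B_i$-steps, which start from $z$ and from its $M_i$-partner. These two points may have been placed earlier. If $z$ is fixed and $i$ is uniformly random, then $B_i$ joins two revealed positions with probability $O(m^2/d)$. If $i$ is fixed and $z$ is uniformly random, both points are new except with probability $O(m/d)$. In either case the conditional probability of failure is $O(d^{-1/4})$.

Exploring 300 independent samples in turn shows that the 300th moment of the failing proportion is $O(d^{-75})$. By Markov's inequality and a union bound, with high probability there are at most $d^{0.76}$ failures for every fixed $z$ or $i$, and every $b$. This gives (B).

If $(z,i)$ does not fail, the random deletion on its cycle hits $Q_i(z)$ with probability $O(\ell/m)$, independently for different $i$. For a fixed $i$, at most $d/m$ cycles contain points that do not fail, and each deletion affects $O(\ell)$ points. Chernoff's bound now gives (A$_\lambda$). □

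### 3.2 Recolouring

Extend the clean edges of $B_i$ to a perfect matching $N_i$ of $H_i$ such that $M_i\cup N_i$ is a Hamilton cycle. The added edges are *fake*: they are auxiliary copies of arbitrary pairs. Edges of $K$ that are not yet used are *missing*. Every point meets equally many fake and missing edges. There are at most $d^{0.8}$ fake edges at any point and in any colour.

Let $ab$ be an edge of colour $i$, and let $j$ be a rich colour of type $s$. Write $x'$ for the $B_j$-partner of $x$, and put $\theta=[a]+[b]+\mathrm{type}(i)$. The following operations give $ab$ the colour $j$.

**(R0)** If $ab$ is clean and its type is not in $\{0,s\}$, then $\{a,b,a',b'\}$ is a quad. Exchange the colours on the cycle $abb'a'$.

**(R1)** If $\theta\in\{0,s\}$, choose $xy\in B_i$ such that $ax$ and $by$ have types outside $\{0,s\}$. This is possible because their types differ by $\theta$. Recolour both by (R0), and exchange the colours on the cycle $abyx$.

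**(R2)** In general, choose $xy\in B_i$ such that $ax$ and $by$ have nonzero types. Recolour both by (R1), which applies because $\theta=0$ for a clean edge. Then exchange the colours on $abyx$.

We choose $j$ uniformly from a set of at least $n/20$ colours. For each auxiliary edge $xy$ we fix a suitable part for $x$ and then choose the edge uniformly. If $i$ is poor, both $x$ and $y$ lie in that part, and we label them so that $M_i\cup N_i$ remains a Hamilton cycle. No other poor colour is affected.

A choice is *valid* if all the points involved are distinct and all the edges used, other than $ab$, are clean. A valid operation keeps every $N_i$ a perfect matching of $H_i$. It never gives an edge of $B_k$ the colour $k$.

Each of $a',b'$ determines $j$. Given $j$, the edge $xy$ is determined by any one of $x,y,x',y'$, and also by the colour of $ax$ or of $by$. The same holds for the inner auxiliary edges of (R2). Consequently:

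**(S)** A given edge of $\bigcup_kB_k$ is used, other than as $ab$, with probability $O(1/d)$ if it meets $\{a,b\}$ or lies in $B_i$, and with probability $O(1/d^2)$ otherwise.

While (A$_\lambda$) holds with $\lambda\le d^{0.9}$, a choice is therefore valid with probability $1-o(1)$. We condition on validity, and sometimes on further events of probability $1-o(1)$. This preserves (S).

**Lemma 3.4.** *Consider a sequence of operations during which $\lambda\le d^{0.9}$. Suppose that each point is an end of at most $\mu$ of the edges $ab$, and each colour is the colour of at most $\mu$ of them, where $\mu\ge d^{0.8}$. Suppose also that none of these edges is clean. Then with high probability $\lambda$ increases by $O(\ell\mu)$.*

(Proof) There are at most $\mu d$ operations. By (S), the conditional probabilities of using a given clean edge sum to $O(\mu/d)$. The paths $Q_i(z)$ for a fixed $z$ contain $O(\ell d)$ edges. A fixed colour has $O(d)$ edges, each lying on $O(\ell)$ of its paths. Each operation uses $O(1)$ edges, so Chernoff's bound for adapted sums applies. □

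In both applications below the resulting bound is less than $d^{0.9}$. Stopping the process if $\lambda$ ever exceeds $d^{0.9}$ justifies the hypothesis.

**Lemma 3.5.** *We can remove all fake edges so that* (A$_\lambda$) *holds with $\lambda=d^{0.82}$, every poor colour gives a Hamilton cycle, and every edge of $N_i\cap B_i$ is clean.*

(Proof) We use two moves, with $j$ uniform among the rich colours.

- If a fake edge is parallel to a missing edge, recolour it by (R2) and identify it with the missing edge.
- Suppose that $ca$ and $be$ are fake, $ab$ is missing, and the four points are distinct. Give both fake edges the same colour $j$ by two operations (R2) on disjoint sets of points. Replace them by the edge $ab$ of $K$ and a fake edge $ce$.

Decompose the fake and missing edges into alternating closed trails. A closed trail with at most two fake edges is removed by at most two moves.

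In a longer trail, consider a segment $v_1\cdots v_6$ with fake edges $v_1v_2,v_3v_4,v_5v_6$. A move applies to consecutive edges of the segment unless $v_4=v_1$ and $v_6=v_3$. In that case $v_1v_2v_3v_5v_1$ is a closed trail with two fake edges, and removing it leaves the fake edge $v_1v_6$. So at most two moves shorten the segment and preserve its ends.

Treating disjoint segments in rounds, we finish after $O(\log d)$ rounds. Each point is used $O(d^{0.8})$ times per round. Each fake edge is recoloured once, and with high probability each colour receives $O(d^{0.8})$ new fake edges. Apply Lemma 3.4 with $\mu=d^{0.81}$. □

**Lemma 3.6.** *We can arrange in addition that every cycle of $M_i\cup N_i$, for rich $i$, contains at least $\rho$ clean edges. Now* (A$_\lambda$) *holds with $\lambda=d^{0.83}$.*

(Proof) Call a cycle with fewer clean edges *short*. On each short cycle choose an edge $ab\in N_i$ that is not clean. One exists because all the original cycles were broken. Its ends are not $i$-good, so Lemma 3.4 will apply with $\mu=d^{0.82}$.

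Recolour these edges in turn by (R1). Take $s=\theta$ if $\theta\ne0$, and $s=\mathrm{type}(i)$ otherwise. By (H) we can choose $j$ among the colours of type $s$ with $ab\notin M_j$.

Let $k$ and $l$ be the colours of $ax$ and $by$. If $\theta\neq0$, they have different types. If $\theta=0$, then $k=l$ would make $\{a,b,x,y\}$ a quad, whereas $ab\notin B_i$. So $i,j,k,l$ are distinct, and the changes are as follows.

| Colour | Removed | Added |
|---|---|---|
| $i$ | $ab,\ xy$ | $ax,\ by$ |
| $j$ | $aa',\ bb',\ xx',\ yy'$ | $ab,\ xy,\ a'x',\ b'y'$ |
| $k$ | $ax,\ a'x'$ | $aa',\ xx'$ |
| $l$ | $by,\ b'y'$ | $bb',\ yy'$ |

We require three further conditions:

- $x$ is $i$-good;
- $a,b,x,y$ are $j$-good, and none lies on the path $Q_j$ of another;
- $a,a'$ are $k$-good with $a'\notin Q_k(a)$, and likewise for $b,b'$ and $l$.

These hold with probability $1-o(1)$ by (A$_\lambda$) and (B). Here we use that $ab\notin M_j$, and that the clean pairs $xy,aa',bb'$ are not heavy.

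Each removed clean edge is now flanked on both sides by at least $\rho$ clean edges that are not removed. Every added edge has an end at such a removed edge of its new colour. Hence the chosen short cycle disappears and no new one is created. □

### 3.3 Merging the cycles

We use the following case of Bouchet's covering theorem [2], for three Eulerian 3-matroids. Each has rank function $r_s(T)=|T|-\omega_s(T)+\omega_s(\emptyset)$.

**Theorem 3.7** (Bouchet). *Let $G_1,G_2,G_3$ be 4-regular graphs with the same vertices and the same half-edges at each vertex. Suppose that $r_1(T)+r_2(T)+r_3(T)\ge|T|$ for every proper $T$. Then the three perfect matchings at each vertex can be distributed, one to each graph, so that every $G_s$ has exactly one circuit in each component.*

(Proof of Theorem 3.1) Two clean edges of one colour are *close* if some arc of a cycle joins them with fewer than $\rho$ clean edges in between. A quad is *usable* if its six edges are clean and no two opposite edges are close.

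A clean edge $ab$ of a rich colour lies in $n$ quads. As the quad varies, the edge opposite $ab$ takes $n$ different values, and each of the other two colours runs through its whole type. By (A$_\lambda$) and (B), all but $o(n)$ of these quads are usable.

For a rich colour, the usable quads therefore form a bipartite graph on its clean edges, with sides of size at most $n$ and minimum degree $n-o(n)$. A set of $\sigma\le n$ clean edges is crossed by at least $\sigma(n-o(n))-\sigma^2/2\ge\sigma n/3$ usable quads.

A *cut* is a bipartition of the clean edges of a rich colour that has at least $\rho$ edges on each side and at most four changes of side along the cycles. By Lemma 3.6, there are $d^{O(\sigma/\rho)}$ cuts whose smaller side has size $\sigma$.

Two usable quads *conflict* if they share an edge, or if in some common colour the two edges of one can be matched to close edges of the other. A quad conflicts with at most $7n$ quads, counting itself.

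Let $m$ be the number of usable quads. Draw $\lfloor m/(100n)\rfloor$ of them independently and uniformly, and keep those that conflict with no earlier draw. Fix a set $\mathcal S$ of usable quads. The expected total number of conflicts between the draws and $\mathcal S$ is at most $0.07|\mathcal S|$, and each draw contributes at most $7n$. As long as half of $\mathcal S$ is free of conflicts, a draw is a kept member of $\mathcal S$ with probability at least $|\mathcal S|/(2m)$.

By Chernoff's bound, the probability that fewer than three members of $\mathcal S$ are kept is $e^{-\Omega(|\mathcal S|/n)}$. Since $\rho\ge\log^2d$, a union bound gives a conflict-free family of quads that crosses every cut at least three times. In particular, the family meets every cycle of every rich colour.

For a rich colour $i$, define a 4-regular graph $G(i)$. Its vertices are the kept quads that have edges of colour $i$. Its edges are the paths obtained from $M_i\cup N_i$ by deleting the edges of these quads.

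**Claim.** *If $W$ is a nonempty proper edge set of $G(i)$ with all degrees even, then at least three vertices have degree two in $W$.*

Suppose not. Call a deleted edge a *border* if exactly one of its two neighbouring paths is in $W$. By parity, a quad with one border has two, and then it has degree two. So there are at most four borders.

Every other clean edge lies inside or outside $W$. If fewer than $\rho$ lie inside, then the inside consists of arcs joining close borders. Such an arc cannot join the two edges of one usable quad. So there are two arcs between two quads, and these quads conflict, which is impossible. The same argument applies to the outside.

Placing all the borders on one side thus gives a cut. The three kept quads that cross it have degree two in $W$. This proves the claim.

By the claim, $G(i)$ is connected. Moreover, if $T$ is proper and $\omega(T)\ge2$, then each component contains at least three of the $2|T|$ vertices of degree two. Hence $r(T)\ge|T|/3$ for every proper $T$.

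For each nonzero type $s$, let $G_s$ be the disjoint union of the $G(i)$ of that type. Theorem 3.7 recolours the kept quads so that every rich colour gives a Hamilton cycle. The poor colours already do. □

## 4 Proof of the min-max theorem

Let $q$ be large, and let $d$ be the even member of $\{q,q+1\}$. In this section $G$ has even degrees but need not be connected, and every vertex of $X$ has degree $d$. We are also given a set $L$ of *marked loops* at vertices of $X$. We identify each marked loop with the transition formed by its two halves.

A *system* is a family $N=(N_1,\dots,N_q)$ of transition systems with two properties:

- at each $v\in X$, some $d-1$ of them form a 1-factorization on $H(v)$;
- each marked loop belongs to exactly one $N_i$.

If $q=d$, the remaining colour at $v$ is called *spare*. Let $\kappa(N)$ be the total number of circuits, and put

$$\Phi=\max\{q\,\omega(T)-(q-1)|T|\mid L\subseteq T\in\mathcal T\}.$$

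From now on circuits are regarded as edge sets.

### 4.1 Plans

Fix $v\in X$ and the transitions away from $v$. In colour $i$, the trails from $v$ to $v$ define a perfect matching $M_i$ of $H(v)$.

A *plan* is a matching $D$ of $H(v)$ that contains the marked loops at $v$, together with a partition of $D$ into possibly empty sets $P_1,\dots,P_q$. The cycles of $M_i\cup P_i$ are called *closed*. The *classes* of colour $i$ are the following edge sets:

- the circuits that avoid $v$;
- the circuits given by closed cycles;
- one *open class* containing all the remaining edges, which exists unless $P_i$ is perfect.

A plan is *guarded* if there are a set $D_0\subseteq D$ and 20 colours, the *guards*, such that:

- in each guard $i$, every pair of $D_0\setminus P_i$ is linked;
- every pair outside $D$ that meets no pair of $D_0$ is linked in at most $0.7q$ colours.

A plan is *singular* if $D$ is perfect, some $P_j$ contains all but one pair of $D$, and that pair forms a closed cycle in its own colour.

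**Lemma 4.1.** *Given a nonsingular guarded plan, the transitions at $v$ can be chosen as required in a system so that the circuits are exactly the classes. For a singular guarded plan the same holds, except that one closed cycle is merged with the open class of its colour.*

(Proof) Let $Y$ be the set of pairs outside $D$ that are linked in more than $0.7q$ colours. It is a matching, and each of its members meets a pair of $D_0$.

At most one colour $j$ has $|P_j|>d/4$, and we complete it first. If it leaves at least four points uncovered, apply Lemma 3.2 with $k=1$ to avoid the other pairs of $D$. If it leaves two, add that pair to $P_j$, taking it from another colour if necessary. This changes a class only in the singular case. Discard the at most two affected colours from the guards, and discard from $Y$ any pair that now has colour $j$.

Colour the pairs of $Y$ greedily with the remaining guards. For each pair, avoid:

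- the colours of the at most two pairs of $D$ that meet it;
- the colours of the at most two other members of $Y$ that meet those pairs;
- the at most five colours already used $d/10$ times on $Y$.

No new closed cycle arises. Indeed, a cycle that enters a pair $t\in D_0$ through a member of $Y$ must follow the path linking $t$. It would then need a second member of $Y$, of the same colour, at the other point of $t$.

If $q=d$, declare an unused colour spare and give it any matching that forms a Hamilton cycle with its $M_i$. Theorem 3.1 completes the other colours. □

A system determines a plan at $v$, which we call its *closure*. Start with $D=\emptyset$. While some pair outside $D$ is linked in more than $0.6q$ colours, add it with its non-spare colour.

An added pair stays linked in those colours, apart from its own. So no pair that meets it is added later, and $D$ is a matching. The closure contains the marked loops and is nonsingular. It is guarded with $D_0=\emptyset$ and with $0.6q$ in place of $0.7q$.

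### 4.2 Improving a system

A system $N'$ *improves* $N$ if the following hold:

- each circuit of $N_i$ is contained in a circuit of $N'_i$, for every $i$;
- $\kappa(N')<\kappa(N)$;
- at least 20 colours have the same circuits in $N'$ as in $N$.

The last condition will supply the guards.

**Lemma 4.2.** *Every system $N$ with $\kappa(N)>\Phi$ can be improved.*

(Proof) We use induction on the number of half-edges at $X$ that do not belong to marked loops.

**Step 1: choosing a vertex.** If two circuits of one colour meet outside $X$, or at a vertex where that colour is spare, one switch of transitions merges them. So assume that this does not happen.

Suppose that, at every vertex and in every colour, all transitions outside $L$ lie on one circuit. Then $N_i$ has at most $|L\cap N_i|+\omega(L)-|L|$ circuits. Summing gives $\kappa(N)\le\Phi$, a contradiction. Hence there is a vertex $v\in X$ at which, in some colour, the transitions outside $L$ lie on at least two circuits.

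Take the closure of $N$ at $v$. Call a colour *loose* if it has two circuits through $v$ that are not closed. Suppose that there is a loose colour. If at least 20 colours are not loose, Lemma 4.1 improves $N$. Otherwise replace $P_i$ by all the transitions of $N_i$ at $v$ for 20 non-spare colours, including one with largest $P_i$. Theorem 3.1, applied to the non-spare colours, then improves $N$.

So we may assume that the classes of the closure are the circuits of $N$. Define a *state* to be a choice of transitions away from $v$, as required in a system, together with a nonsingular guarded plan whose classes are the circuits of $N$. We have found one state. By the choice of $v$, every state has a closed cycle other than a marked loop.

**Step 2: shifting.** Given a state, let $T\subseteq D$ be the smallest set with the following two properties. It contains every pair of $D$ on a closed cycle. With each of its members $t$, it contains every pair of $D$ on a path linking $t$. Call the state *movable* if some $t\in T\setminus P_i$ is not linked in colour $i$.

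In a movable state, take a shortest sequence $t_0,\dots,t_k=t$ in which $t_0$ lies on a closed cycle $C$ and each $t_{s+1}$ lies on a path linking $t_s$. Give each $t_s$ with $s<k$ the former colour of $t_{s+1}$, and give $t_k$ the colour $i$. We call this a *shift*. It is the augmentation used in matroid partitioning [4].

Each path used is replaced by a path on the same points, now linking $t_{s+1}$. The cycle $C$ becomes a path linking $t_0$, and no new cycle is closed. The guards keep their property. A pair outside $D$ becomes linked in at most one more colour. Every plan below starts with the bound $0.6q$ and is shifted at most twice, so it stays guarded.

If no $P_j$ was perfect, then $C$ merges with an open class, and Lemma 4.1 improves $N$. If some $P_j$ was perfect, then $C$ becomes the open class of colour $j$, and we obtain a state in which no colour is perfect.

**Step 3: splitting.** Suppose that the state is not movable. In each colour $i$, the points covered by $T$ form a union of cycles of $M_i\cup T$. These are the closed cycles, together with one further cycle for each $t\in T\setminus P_i$.

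Let $G'$ be obtained from $G^T$ by adding a new loop at $v$ for each $t\in T$. Name the halves of this loop after those of $t$. The marked loops of $G'$ are the new loops and the old marked loops away from $v$.

Define a plan in $G'$ as follows. Pairs outside $T$ keep their colours. If $|T|\ge2$, give the new loops distinct colours. If $|T|=1$, give the new loop the colour of the pair in $T$.

This plan is guarded, and its only closed cycles are the new loops. No colour in it is perfect, and it is nonsingular: a colour covering all the points outside $T$, if there are any, would close a cycle among them. Lemma 4.1 gives a system $N^0$ in $G'$.

Compared with $N$, colour $i$ gains at least $|T\setminus P_i|$ circuits, not counting the $|T|$ circuits formed by single new loops. Therefore

$$\kappa(N^0)\ge\kappa(N)+q|T|.$$

Splitting any set $T'$ that contains the marked loops of $G'$ gives $G^{T'}$ together with $|T|$ additional components. So the value $\Phi'$ for $G'$ is at most $\Phi+q|T|$. Since $T$ contains a pair that is not a marked loop of $G$, induction gives a system $N'$ in $G'$ that improves $N^0$.

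Circuits can only merge. Hence each new loop has the same colour in $N'$ as in $N^0$, and all the other transitions of $N'_i$ at $v$ lie on one circuit $R_i$.

**Step 4: returning to $G$.** Use the transitions of $N'$ away from $v$. Define a plan $(P'_i)$ at $v$ as follows. The pairs of $T$ have their colours from $(P_i)$. The other pairs, with their colours, are those of the closure of $N'$ in $G'$.

We record one fact, for the case where $T$ is not perfect.

**(∗)** Suppose that $P'_i$ covers all the points outside $T$, or that a pair outside $T$ lies on a closed cycle of colour $i$, or that such a pair lies on a path linking a member of $T$ in colour $i$. Then $|T|=1$ and $P'_i$ is perfect.

Indeed, in each case $R_i$ uses only transitions of $P'_i$ at $v$, so it traverses no new loop. All the new loops then have colour $i$, which forces $|T|=1$ and $T\subseteq P_i$.

By (∗), the new classes of colour $i$ are obtained from the circuits of $N'_i$ in the following way. Delete the new loops. Then unite $R_i$ with all the circuits through the split vertices of $T\setminus P_i$. The old classes arise from $N^0_i$ in the same way. Hence the new classes are unions of circuits of $N$, and they are unchanged in the 20 colours preserved by $N'$.

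In those 20 colours every pair of $T\setminus P_i$ is still linked. A pair of points outside $T$ that is linked in the new plan is also linked in the closure in $G'$. So the new plan is guarded, with $D_0=T$ and the bound $0.6q$.

The new plan is also nonsingular. Suppose otherwise, with exceptional pair $t^*$. By (∗) we have $t^*\in T$, and by (∗) again $T$ is perfect. The closed cycle through $t^*$ contains the old circuit of $N^0$ through $t^*$. That circuit meets no other split vertex, so the old plan was singular, a contradiction.

If some new class differs from the circuits of $N$, Lemma 4.1 improves $N$. Otherwise we have a new state, and we show that it is movable.

In some colour $i$, two circuits of $N^0_i$ have merged inside the open class. One of them passes through the split vertex of some $t\in T\setminus P_i$. The other passes through another such vertex or through $v$. By (∗), $t$ is no longer linked in colour $i$.

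The old closed cycles still give closed cycles. Whenever a pair of $T$ is still linked, its path contains all the pairs of $T$ on its old path. Following an old sequence towards $t$, we therefore reach a pair that is not linked. So the state is movable.

**Step 5: termination.** By Step 2 we are done if the new state has no perfect colour. By (∗) it can have one in only two cases.

In the first case the old state had a perfect colour. A shift then gives a state with no perfect colour.

In the second case $T=\{t\}$, and the perfect colour has two closed cycles, of which one is formed by $t$. Shifting $t$ gives a state with no perfect colour and with a closed cycle containing $d/2-1$ pairs of the plan. For this state $|T|\ge2$, so neither case occurs next.

Thus $N$ is improved after at most three uses of Step 3. □

We can now complete the proof of the main result.

(Proof of Theorem 2.3) The first inequality is Lemma 2.2. For the second, add marked loops at each $v\in X$ until its degree is $d$. For this graph,

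$$\Phi=|L|+q-\min f.$$

Starting from any system and applying Lemma 4.2 repeatedly, we obtain $N$ with $\kappa(N)\le\Phi$. Delete the added loops from all circuits. The $|L|$ circuits formed by single marked loops disappear, and every transition of $G$ at $X$ remains covered. □

## 5 Implications

For an Eulerian graph $G$ define the *density*

$$\Gamma(G,X)=\max\{|T|/r(T)\mid T\in\mathcal T\text{ nonempty and proper}\}.$$

We take it to be infinite if some denominator is zero. This happens exactly when a single proper transition at $X$ separates $G$, and no Euler tour contains such a transition.

**Lemma 5.1.** *Suppose that $\Gamma=\Gamma(G,X)$ is finite and that all degrees in $X$ are at least $\delta\ge6$. Then every $T\in\mathcal T$ satisfies*

$$|T|\le\Bigl(\Gamma+\frac4{\delta-4}\Bigr)r(T).$$

(Proof) Let $T\neq\emptyset$ empty $p$ vertices. The graph $J(T)$ has no bridge, so its minimum degree is at least two. It has $p$ nodes of degree at least $\delta/2$. Hence $2r(T)-2\ge p(\delta/2-2)$.

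Removing one transition at each emptied vertex gives a proper set of the same rank. So $|T|\le\Gamma r(T)+p$, and the lemma follows. □

### 5.1 Covering by Euler tours

Let $\tau(G)$ be the least number of Euler tours that together contain all the transitions of $G$. Put $\Gamma=\Gamma(G,V(G))$.

**Theorem 5.2.** *Let $G$ be Eulerian with minimum degree $\delta\ge6$, maximum degree $\Delta$, and finite density $\Gamma$. Then*

$$\max\{\Delta-1,\lceil\Gamma\rceil\}\ \le\ \tau(G)\ \le\ \max\Bigl\{q_0,\ \Delta-1,\ \Bigl\lceil\Gamma+\frac4{\delta-4}\Bigr\rceil\Bigr\}.$$

*If $\delta\ge8$ and the lower bound is at least $q_0$, the two bounds differ by at most one.*

(Proof) A half-edge at a vertex of degree $\Delta$ lies in $\Delta-1$ transitions, and each tour uses one of them. Lemma 2.2 gives $\tau(G)\ge\Gamma$. If $q$ is the stated upper bound, then $f\ge0$ by Lemma 5.1, and Theorem 2.3 gives $\kappa_q=q$. □

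### 5.2 Compatible Euler tours

Let $G$ have minimum degree $d$. Let $X$ be its set of vertices of degree $d$, and put $q=d-1$. Then (1) says exactly that $\Gamma(G,X)\le d-1$.

**Theorem 5.3.** *Let $d$ be even and sufficiently large, and let $G$ be Eulerian with minimum degree $d$. For $G$ to have $d-1$ pairwise compatible Euler tours, it is necessary that $\Gamma(G,X)\le d-1$. Each of the following is sufficient:*

(a) $\Gamma(G,X)\le d-1-\dfrac4{d-4}$;

(b) $\Gamma(G,X)\le d-1$ *and* $T^*$ *is proper.*

(Proof) At a vertex of degree $d$, a family of $d-1$ tours is pairwise compatible if and only if it covers every transition. Necessity follows from Lemma 2.2.

Under (a) or (b) we have $f\ge0$. So Theorem 2.3 gives $d-1$ Euler tours that are pairwise compatible at $X$.

Consider a vertex of degree $d'>d$. The tours define $d-1$ matchings $M_i$ there. Add arbitrary ones to obtain $d'-1$ matchings. The pairs that lie in more than $0.6d'$ of them are disjoint. Extend these pairs to a perfect matching, and prescribe it for one of the added colours. Theorem 3.1 makes the tours pairwise compatible at this vertex and changes no other transition. Repeat for every such vertex. □

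If $G$ is $d$-regular with $d$ large and satisfies (1), then Theorem 5.2 covers its transitions with at most $d$ Euler tours. Jackson's conjecture asks for $d-1$. We also note that the last paragraph of the proof, applied at every vertex, gives $d-2$ pairwise compatible tours for large $d$ without any condition on the density.

### 5.3 Strong colourings

The next result explains why the remaining interval is difficult. A graph is *strongly $q$-colourable* if, for every partition of its vertices into classes of size $q$, it has a proper $q$-colouring that is injective on each class. Isolated vertices are added if needed. For maximum degree $k$ it is conjectured that $2k$ colours suffice. The best published general bound known to us is $(11/4+o(1))k$, due to P. E. Haxell [7].

**Proposition 5.4.** *Let $k\ge1$. If Jackson's conjecture holds for $d=2k+4$, then every graph of maximum degree at most $k$ is strongly $(2k+3)$-colourable.*

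(Proof) Put $q=2k+3$. By taking copies and adding edges, we may assume that the given partitioned graph $F$ is $k$-regular.

Build a hypergraph as follows. Start with a root node. For each class, add a cycle of length $q$ through the root, with edges $e_u$ indexed by the members $u$ of the class. For each edge $uv$ of $F$, add a new path with $q-1$ nodes, and put its first node in $e_u$ and its last node in $e_v$. Then $|e_u|=d/2$.

For a partition of the nodes into $s$ parts, let $\pi(e)$ be the number of parts that meet $e$. We claim that

$$\sum_e(\pi(e)-1)\ge\frac q{q-1}(s-1). \tag{4}$$

Indeed, each step of the construction adds $q-1$ nodes. If $h\ge1$ parts consist only of these nodes, the sum increases by at least $h+1\ge qh/(q-1)$.

Let the vertices of $G$ be the nodes and the hyperedges. Join each $e_u$ to each of its nodes by a double edge. Join each path edge to one of its ends by a double edge and to the other by $d-2$ parallel edges. Add loops at the nodes until their degrees exceed $d$.

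For a proper $T$, every component of $G^T$ contains a node, so the components partition the nodes. The set $T$ has at least $\pi(e)-1$ transitions at $e$. Thus (4) implies (1), and by assumption $G$ has $q$ compatible Euler tours.

Each double edge defines a transition at its hyperedge. Along the path for $uv$ there are $q$ such transitions, including those at $e_u$ and $e_v$. Any two of them disconnect $G$. So every tour uses exactly one, and every tour cuts every path.

Consequently, no tour uses cycle transitions at two different members of one class. There are $q$ members and $q$ tours. So both cycle transitions at $e_u$ belong to one tour $c(u)$, and $c$ is injective on each class.

The tour $c(u)$ must also use all the path transitions at $e_u$, since otherwise the remaining edges at $e_u$ would be cut off from the root. Hence $c(u)\ne c(v)$ for every edge $uv$ of $F$. □

## 6 Concluding Remarks

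For large $q$, the t-submodular function (2) controls the covering of transitions by $q$ circuit partitions. The bounds in (3) can differ only when its smallest minimizer empties a vertex. A transition system that contains all but one pair of a perfect matching must contain the last pair as well. This forcing is the source of the term $4/(\delta-4)$, and Proposition 5.4 shows that it can encode strong colouring.

Jackson's conjecture remains open for densities in $(d-1-4/(d-4),\,d-1]$ when $T^*$ is not proper. It also remains open for small $d\ge6$, since we have not estimated $q_0$. Lemma 4.2 may make three recursive calls at each level, so our proof does not give a polynomial-time algorithm. Finding one, for the tours or for the minimization of (2), is a natural next problem.
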